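# A short proof of the approximation threshold for the multi-level bottleneck assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokka, Kouvela and Spieksma (2012) proved that the bottleneck assignment problem on three levels, with arbitrary edge sets between consecutive levels, can be approximated within a factor of 2 and, unless P = NP, within no smaller constant. We give a short proof in which the lower bound comes directly from 3SAT: one matching sets the variables, and the other picks a literal from each clause. Iterating the construction shows that, unless P = NP, the threshold is ⌈m/2⌉ for each fixed number of levels m ≥ 3.

*Keywords:* Bottleneck assignment; Approximation; Satisfiability; Gap reduction

## 1. Introduction

An instance of the *multi-level bottleneck assignment problem* (MBA) is a graph whose nodes are divided into levels $V_1,\dots,V_m$ of equal size $n$. Its edges form sets $E_1,\dots,E_{m-1}$, where $E_i$ is an arbitrary set of edges between $V_i$ and $V_{i+1}$. Each node $v$ has a nonnegative integer weight $w(v)$. A *duty* is a path with one node on each level, and its cost is the sum of its weights. A *solution* partitions the nodes into $n$ duties, and costs as much as its most expensive duty. We seek a solution of minimum cost, and denote this cost by OPT. The case $m=3$ is called MBA3.

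Choosing a solution is the same as choosing, independently for each $i$, a perfect matching $M_i\subseteq E_i$ between $V_i$ and $V_{i+1}$. We use this description throughout.

*Related work*

Carraresi and Gallo [1] introduced MBA as a model for rostering bus drivers. Dokka, Kouvela and Spieksma [3, Theorems 2 and 4] determined the approximability of MBA3: a ratio of 2 is achievable, and a ratio of $2-\epsilon$ is not, unless P = NP. This is the result that we reprove. Their results for instances with complete edge sets are not treated here.

The lower bound in [3] is a reduction from 3-dimensional matching (3DM). One coordinate of the triples is encoded indirectly, through dummy nodes whose number depends on how often each element occurs. A second family of dummy nodes and a counting argument are then used to recover a 3-dimensional matching. Dokka and Goerigk [2] build on that reduction to exclude a ratio of $u+1-\epsilon$ for fixed $m=3u$, unless P = NP. We know of no other proof of the lower bound.

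Our variable gadget is a classical one. It is the truth-setting ring from the proof that 3DM is NP-complete in Garey and Johnson [4, Section 3.1.2]. The observation made here is that this ring, with alternating weights, already fits between two levels of MBA3. Hence the passage through 3DM, the occurrence counts and the counting argument can all be dropped. The only hardness result that we use is the NP-completeness of 3SAT [4].

*Our results*

- We give a short proof that MBA3 has a 2-approximation algorithm and, unless P = NP, no $(2-\epsilon)$-approximation algorithm (see Section 2). The hard instances are always feasible, have weights in $\{0,1\}$, and give each node at most three neighbors on each adjacent level. That bounded degrees suffice is remarked in [3]; here it is immediate from the construction.
- For each fixed $m\ge 3$, the same statement holds with $\lceil m/2\rceil$ in place of 2 (see Section 3). For $m=3u$ with $u\ge3$, this improves the bound of [2]. Section 2 does not depend on this extension.

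## 2. The approximability of MBA3

### 2.1. An approximation algorithm

For $m=3$, the algorithm below is the sequential bottleneck heuristic of [3] with an arbitrary second stage, which, as noted there, is enough. The argument is also theirs. We state it for all $m$, since this takes no extra work.

**Theorem 1.** *MBA has a polynomial-time $\lceil m/2\rceil$-approximation algorithm. In particular, MBA3 has a polynomial-time 2-approximation algorithm.*

**Proof.** If some $E_i$ has no perfect matching, report infeasibility. Otherwise, for odd $i$, choose $M_i$ to minimize $\max_{uv\in M_i}(w(u)+w(v))$. This takes one bipartite matching computation for each candidate value. The minimum is at most OPT, because an optimal solution supplies one of the competing matchings. For even $i$, choose any perfect matching $M_i$.

Each resulting duty splits into $\lfloor m/2\rfloor$ edges of the odd-numbered matchings and, if $m$ is odd, one last node. Each of these $\lceil m/2\rceil$ pieces weighs at most OPT. □

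### 2.2. A reduction from 3SAT

We start from the following problem.

**Instance:** A formula $\varphi$ with $p$ variables and clauses $C_1,\dots,C_q$, each a nonempty set of at most three literals.

**Question:** Is there a truth assignment under which every clause contains a true literal?

The instance $I(\varphi)$ of MBA3 is defined as follows.

- *Literals.* The level $V_2$ has a node $(\ell,j)$ of weight 0 for each of the $2p$ literals $\ell$ and each $j=1,\dots,q$.

- *Variables.* For each variable $x$, form the cycle
$$
(x,1)-\boxed{0}-(\bar x,1)-\boxed{1}-(x,2)-\boxed{0}-\cdots-(\bar x,q)-\boxed{1}-(x,1),
$$
where each box is a new node of $V_1$ with the weight shown.

- *Clauses.* For each $j$, join the nodes $(\ell,j)$ with $\ell\in C_j$ completely to $|C_j|$ new nodes of $V_3$. One of these, the *clause node* $c_j$, has weight 1, and the others have weight 0. Every remaining node of $V_2$ gets a neighbor of its own in $V_3$, of weight 0.

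Each level has $2pq$ nodes. The instance is feasible, since $E_1$ consists of disjoint even cycles and $E_2$ of disjoint balanced complete bipartite graphs.

**Lemma 2.** *(i) If $\varphi$ is satisfiable, then $I(\varphi)$ has a solution of cost 1.*

*(ii) Every solution of $I(\varphi)$ determines a truth assignment such that, whenever $C_j$ is false, the duty through $c_j$ costs 2.*

**Proof.** The cycle of a variable $x$ has exactly two perfect matchings. One gives every $(x,j)$ a partner of weight 0 and every $(\bar x,j)$ a partner of weight 1, and the other does the opposite. So choosing $M_1$ amounts to choosing a truth assignment, where $(\ell,j)$ has a partner of weight 0 exactly when $\ell$ is true.

The matching $M_2$ joins each $c_j$ to a node $(\ell,j)$ with $\ell\in C_j$, and these literals can be picked freely, one per clause. The duty through $c_j$ costs 1 if the literal picked is true, and 2 if it is false. Every other duty costs at most 1. Both claims follow. □

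**Theorem 3.** *Let $\epsilon>0$. Unless P = NP, MBA3 has no polynomial-time $(2-\epsilon)$-approximation algorithm. This remains true for feasible instances with weights in $\{0,1\}$ in which each node is incident to at most two edges of $E_1$ and at most three edges of $E_2$.*

**Proof.** The instance $I(\varphi)$ has the stated form and is built in polynomial time. By Lemma 2, its optimum is 1 if $\varphi$ is satisfiable, and 2 otherwise. A $(2-\epsilon)$-approximation algorithm would therefore return a solution of cost below 2 exactly when $\varphi$ is satisfiable. □

Notice that the formula with the single clause $\{x\}$ shows the analysis in Theorem 1 to be tight for $m=3$. Both choices of $M_1$ have bottleneck value 1, and one of them leads to cost 2, while $\mathrm{OPT}=1$.

Notice also that "three" in Theorem 3 cannot be replaced by "two", unless P = NP. In that case each component of $E_1$ or $E_2$ is a path or a cycle, so its at most two perfect matchings can be encoded by one Boolean variable. The cost of the duty through a given node of $V_2$ depends on only two of these variables. Deciding whether $\mathrm{OPT}\le B$ is then an instance of 2SAT, and binary search on $B$ solves the problem in polynomial time.

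## 3. The approximability of MBA for fixed $m$

We now widen the gap by 1 for every two additional levels. The plan of chaining three-level gadgets, with many copies forced to make the same choice, is taken from [2]. In our setting this forcing needs no further gadget: repeating a clause only lengthens the cycles, so all repetitions see the same truth assignment. Moreover, consecutive stages can share a level.

**Lemma 4.** *Let $k\ge1$ be fixed. From $\varphi$ one can build in polynomial time a feasible instance $I_k$ with $2k-1$ levels, with weights in $\{0,1\}$ on odd levels and weight 0 on even levels, such that:*

*(i) if $\varphi$ is satisfiable, then $I_k$ has a solution of cost 1;*

*(ii) if $\varphi$ is unsatisfiable, then every solution of $I_k$ has a duty of cost $k$.*

**Proof.** We use induction on $k$. Let $I_1$ be a single node of weight 1. Given $I_k$, call the nodes of weight 1 on its first level its *entries*, and let $h$ be their number. Build $I_{k+1}$ as follows.

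- On levels $1,2,3$, place $G=I(\varphi')$, where $\varphi'$ lists each clause of $\varphi$ exactly $h$ times.
- On levels $3,\dots,2k+1$, place disjoint copies $H_1,\dots,H_q$ of $I_k$. Merge the $h$ entries of $H_j$, one to one, with the $h$ clause nodes of $G$ that belong to the repetitions of $C_j$. A merged node has weight 1.
- Give every unmerged node of level 3 its own path of new nodes of weight 0. This path runs forward to level $2k+1$ if the node is in $G$, and back to level 1 if it is in some $H_j$.

Between any two consecutive levels, the graph is a node-disjoint union of isolated path edges and the corresponding edge sets of $G$ or of the $H_j$. Hence the solutions of $I_{k+1}$ are exactly the combinations of a solution of $G$ with a solution of each $H_j$. In particular, all levels have the same size and $I_{k+1}$ is feasible. A duty of $I_{k+1}$ is of one of two kinds:

- a duty of $G$ or of some $H_j$, extended by nodes of weight 0;
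- a duty of $G$, of cost $a$, and a duty of some $H_j$, of cost $b$, joined at a merged node. Such a duty costs $a+b-1$.

If $\varphi$ is satisfiable, combine solutions of cost 1 for $G$ and for each $H_j$. Duties of both kinds then cost at most 1, which gives (i).

If $\varphi$ is unsatisfiable, consider any solution. The assignment that Lemma 2(ii) provides for $G$ falsifies some $C_j$, and with it all repetitions of $C_j$. So every duty of $G$ that ends at an entry of $H_j$ costs 2. By induction, $H_j$ has a duty of cost $k$. This duty has weight 1 on each of the $k$ odd levels of $H_j$, so it starts at an entry. The joined duty costs $2+k-1=k+1$, which gives (ii).

Finally, let $n_k$ be the level size of $I_k$. Since $h\le n_k$, we have
$$
n_{k+1}=2pqh+q(n_k-h)\le 3pq\,n_k .
$$
Thus $n_k\le(3pq)^{k-1}$, which is polynomial for fixed $k$. □

**Theorem 5.** *Let $m\ge3$ be fixed and let $\epsilon>0$. Unless P = NP, MBA with $m$ levels has no polynomial-time $(\lceil m/2\rceil-\epsilon)$-approximation algorithm, even for feasible instances with weights in $\{0,1\}$.*

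**Proof.** Take $I_k$ with $k=\lceil m/2\rceil$. If $m$ is even, append one more level by giving each node of the last level its own neighbor of weight 0. By Lemma 4, an algorithm with ratio $k-\epsilon$ returns a solution of cost below $k$ exactly when $\varphi$ is satisfiable. □

Hence, unless P = NP, the ratio in Theorem 1 is best possible for each fixed $m\ge3$.
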